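# THE EXACT DOMAIN OF NON-GAUSSIAN ROBUSTNESS FOR BARTLETT'S FORMULA AND EMPIRICAL LIKELIHOOD DISCRIMINATION OF LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study scalar linear processes with nondegenerate i.i.d. innovations $e$. In place of moment conditions we assume only a summability condition, which holds for every finite moving average, and for causal ARMA processes when $E\log^+|e|<\infty$. Put $L(x)=E\min(e^2,x^2)$. We prove that Bartlett's central limit theorem for sample autocorrelations holds if and only if $L(x^2)/L(x)\to1$. For smooth nondegenerate scores, the same condition is necessary and sufficient for Wilks' theorem for frequency domain empirical likelihood, and for non-Gaussian robustness of the empirical likelihood classifier under contiguous alternatives. We also find all innovation laws for which a sample autocorrelation has a limit law at the rate $\sqrt n$. The limit is always normal, possibly degenerate, although Poisson limits occur along subsequences. For vector white noise, we give a determinant criterion for asymptotic standard normality of the autocorrelation matrices.

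## 1 Introduction

Much of time series analysis applies Gaussian formulas to non-Gaussian data. The basic example is Bartlett's formula [4] for the limit law of sample autocorrelations. It holds for short memory linear processes whose i.i.d. innovations have finite variance (Anderson and Walker [3]).

Empirical likelihood in the frequency domain has a similar property; see Monti [15], Nordman and Lahiri [16] and Ogata and Taniguchi [17]. Akashi [1] used its ratio function $R(\theta)$ to form the classification statistic
$$ELR(\theta_1:\theta_2)=\frac2n\log\frac{R(\theta_1)}{R(\theta_2)}.\tag{1}$$
Assuming moments of all orders, he showed that for scalar processes the limiting misclassification probabilities under contiguous alternatives equal their Gaussian values. This is called non-Gaussian robustness, and it is natural to ask exactly how far it extends.

Work on infinite variance has started from an assumed domain of attraction. Davis and Resnick [9] treated sample autocorrelations in the stable case, and Akashi, Liu and Taniguchi [2] treated empirical likelihood for symmetric stable processes. The closest result to ours is that of Davis and Resnick [8]. They proved that, in the domain of attraction of the normal law, sample autocorrelations are asymptotically normal under a normalization depending on the innovation law.

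For Student's statistic the converse problem, raised by Logan, Mallows, Rice and Shepp [14], has been solved. Giné, Götze and Mason [12] characterized the standard normal limit, and Chistyakov and Götze [6] characterized the other limits. We know of no such theorem for serial correlation. We have two aims:

(I) To find all innovation laws for which sample autocorrelations, scaled by $\sqrt n$, and the empirical likelihood ratio have limit laws.

(II) To find the exact class of innovation laws for which (1) is non-Gaussian robust, and to bound its errors outside this class.

The answer differs from that for Student's statistic. Attraction to the normal law is not sufficient for Bartlett's formula, and no non-normal limit is possible along the full sequence. The sufficiency part for autocorrelations is close to [8]. Our main contribution is the converse, which starts from no regularity of the tails. It rests on an infinitely divisible approximation valid for every innovation law, and on a uniqueness theorem for a quadratic convolution equation.

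Section 2 gives the setting and Section 3 the statistics. Section 4 answers (I). Section 5 answers (II) and treats vector white noise. Examples are in Section 6 and proofs in Section 7.

We write $|\cdot|$ for the Euclidean norm, $M'$ for the transpose, and $\|M\|_E^2=\operatorname{tr}M'M$. Inequalities between symmetric matrices refer to quadratic forms. Convergence in law is denoted by $\Rightarrow$ and the standard normal distribution function by $\Phi$. Integrals in $\omega$ are over $[-\pi,\pi]$, and $C$ is a constant that may change from line to line.

## 2 Fundamental setting

Let $\{e(t)\}$ be i.i.d. copies of a nondegenerate real random variable $e$. We observe $X(1),\dots,X(n)$ from
$$X(t)=\sum_{j\ge0}G_je(t-j).\tag{2}$$

**Assumption 1.** The real coefficients $G_j$ are not all zero, and $|G_j|\le\gamma_j$, where $\Gamma_k=\sum_{j\ge k}\gamma_j$ satisfies
$$\sum_{k\ge0}\Gamma_k(1+|e(k)|)<\infty\quad\text{a.s.}$$

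A finite moving average satisfies this for every law of $e$. Geometrically decreasing coefficients satisfy it when $E\log^+|e|<\infty$. If $E|e|<\infty$, it suffices that $\sum j|G_j|<\infty$.

Put $G(\omega)=\sum G_je^{ij\omega}$, $g=|G|^2$ and $\rho(k)=\int g(\omega)\cos k\omega\,d\omega/\int g(\omega)\,d\omega$. The sample autocorrelations are
$$\hat\rho(k)=\frac{\sum_{t=1}^{n-k}(X(t)-\bar X)(X(t+k)-\bar X)}{\sum_{t=1}^n(X(t)-\bar X)^2}.$$

Let $L(x)=E\min(e^2,x^2)$. The function $L(x)/x^2$ is continuous, nonincreasing, eventually strictly decreasing, and tends to zero. For large $y$ we may therefore define the usual norming constant $b(y)$, and a nondecreasing function $\sigma^2(y)$, by
$$b(y)^2=yL(b(y)),\qquad \sigma^2(y)=L(b(y)).$$
Our results involve the following conditions.

**(R$_\beta$)**, $0\le\beta<\infty$: $\ L(x^\lambda)/L(x)\to\lambda^\beta$ as $x\to\infty$, for every $\lambda>0$.

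**(R$_\infty$)**: $\ \sigma^2(\varepsilon y^2)/\sigma^2(y)\to\infty$ as $y\to\infty$, for every $\varepsilon>0$.

Since $L$ is monotone, (R$_0$) is equivalent to
$$L(x^2)/L(x)\to1.\tag{3}$$
Finally, define
$$c_\beta=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}\quad(0\le\beta<\infty),\qquad c_\infty=0.$$
For $0<\beta<\infty$ we have $c_\beta=\Pr(B_1+B_2\le1)$, where $B_1,B_2$ are independent with distribution function $x^\beta$ on $[0,1]$. Thus $c_\beta$ decreases strictly from 1 to 0.

## 3 Empirical likelihood and the classification problem

Given a score function $f(\omega;\theta)$, $\theta\in\mathbb R^p$, set $D(\omega;\theta)=\partial f(\omega;\theta)^{-1}/\partial\theta$. Following [1, 17], we call $\theta$ a pivotal value of (2) if $\int D(\omega;\theta)g(\omega)\,d\omega=0$. The score need not be correctly specified.

**Assumption 2.** $D$ is even and $2\pi$-periodic in $\omega$, and continuously differentiable in $(\omega,\theta)$ for $\theta$ near a pivotal value $\theta_1$. The matrix
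$$W=\frac1\pi\int D(\omega;\theta_1)D(\omega;\theta_1)'g(\omega)^2\,d\omega$$
is positive definite.

Let $\lambda_j=2\pi j/n$ and $I_n(\omega)=(2\pi n)^{-1}|\sum_tX(t)e^{it\omega}|^2$. The empirical likelihood ratio is
$$R(\theta)=\max\Big\{\prod_{j=1}^{n-1}(n-1)w_j:\ \sum_jw_jD(\lambda_j;\theta)I_n(\lambda_j)=0,\ \sum_jw_j=1,\ w_j\ge0\Big\}.$$
The frequency $2\pi$ is omitted because $e$ need not have a mean.

**Assumption 3.** Under the category $\Pi_1$ the process is (2). Under $\Pi_2$ it has the same innovation law and coefficients $G_{n,j}\to G_j$ with $|G_{n,j}|\le\gamma_j$, and $\theta_2=\theta_1+h/\sqrt n$ is a pivotal value. Moreover,
$$\Delta:=(h'FW^{-1}Fh)^{1/2}>0,\qquad F=\frac1{2\pi}\int\frac{\partial D}{\partial\theta'}(\omega;\theta_1)g(\omega)\,d\omega .$$

We choose $\Pi_1$ when $ELR(\theta_1:\theta_2)>0$, and $\Pi_2$ otherwise. Let $\Pr(k|j)$ be the probability of choosing $\Pi_k$ under $\Pi_j$. In the Gaussian case both error probabilities tend to $\Phi(-\Delta/2)$; see [1]. All our statistics are defined with probability tending to one, and their values elsewhere are immaterial.

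## 4 Main results

The first theorem describes what can happen for an arbitrary innovation law.

**Theorem 1.** *Under Assumption 1, every subsequence has a further subsequence along which, jointly for any finite set of lags,*
$$\sqrt n\{\hat\rho(k)-\rho(k)\}\Rightarrow\sum_{l\ge1}\{\rho(l+k)+\rho(l-k)-2\rho(k)\rho(l)\}Y_l.\tag{4}$$
*Here, given a random measure $\nu$ on $\mathbb R$ of mass at most one, the $Y_l$ are i.i.d. with*
$$E[e^{iuY_l}\mid\nu]=\exp\int\frac{e^{iux}-1-iux}{x^2}\,\nu(dx).\tag{5}$$

By Kolmogorov's formula, (5) is an infinitely divisible law with mean zero and variance $\nu(\mathbb R)$. Bartlett's formula is the statement that (4) holds along the full sequence with independent standard normal $Y_l$.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(i) $\sqrt n\{\hat\rho(k)-\rho(k)\}$ converges in law for some $k\ge1$.*

*(ii) Condition* (R$_\beta$) *holds for some $\beta\in[0,\infty]$.*

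*If Assumption 2 also holds, they are equivalent to the following.*

*(iii) $-2\log R(\theta_1)$ converges in law.*

*Under* (R$_\beta$), *relation (4) holds along the full sequence with independent $Y_l\sim N(0,c_\beta)$, and the limit in (iii) is $c_\beta\chi^2_p$. In particular, Bartlett's formula and Wilks' theorem each hold if and only if (3) holds.*

## 5 Non-Gaussian robustness

The error probability for one score and one alternative already determines whether (3) holds.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) $\Pr(2|1)+\Pr(1|2)$ converges if and only if* (R$_\beta$) *holds for some $\beta\in[0,\infty]$. In that case*
$$\lim\Pr(2|1)=\lim\Pr(1|2)=\Phi\Big(-\frac{\Delta}{2\sqrt{c_\beta}}\Big),$$
*which is read as 0 when $\beta=\infty$. Hence ELR is non-Gaussian robust if and only if (3) holds.*

*(ii) In every case, the upper limit of each error probability is at most $4/(4+\Delta^2)$.*

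Thus, whenever the total error converges, its limit is at most the Gaussian one. Without convergence it can be much larger, because of the following phenomenon.

**Theorem 4.** *There is an innovation law, with $E|e|^\alpha<\infty$ for all $0<\alpha<2$, that has the following property. For each $\lambda>0$, along some subsequence, (4) holds for every filter satisfying Assumption 1 with $Y_l=(N_l-\lambda)/\sqrt\lambda$, where the $N_l$ are independent Poisson variables of mean $\lambda$.*

Next let the $e(t)$ be i.i.d. in $\mathbb R^s$ and not concentrated on an affine hyperplane. Define
$$\hat S=\sum_t(e(t)-\bar e)(e(t)-\bar e)',\qquad a_t=\hat S^{-1/2}(e(t)-\bar e),\qquad \hat P(k)=\sum_{t=1}^{n-k}a_ta_{t+k}',$$
and $M(x)=E[ee'\min(1,x^2/|e|^2)]$.

**Theorem 5.** *For such vector white noise, the following are equivalent.*

*(i) For each $H$, the entries of $\sqrt n\hat P(1),\dots,\sqrt n\hat P(H)$ converge jointly to independent standard normal variables.*

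*(ii) $n\|\hat P(1)\|_E^2\Rightarrow\chi^2_{s^2}$.*

*(iii) $\det M(x^2)/\det M(x)\to1$ as $x\to\infty$.*

**Remark.** The absence of non-normal limits in Theorem 2 is special to scalar processes. Let $e=(e_1,e_2)'$ have independent components, where $e_1$ has mean zero and variance one, and $e_2>0$ has a slowly varying tail. One observation dominates $\sum e_2(t)^2$ (Darling [7]). By Lemma 1(i) below, $\sqrt n$ times the lag one cross-correlation then converges in law to $e_1$. So every standardized law occurs as a limit.

## 6 Numerical examples

### 6.1 Example 1: regular tails

Suppose that $\Pr(|e|>x)\sim Cx^{-2}(\log x)^{\beta-1}$ with $\beta\ge0$. Since $L(x)=2\int_0^xy\Pr(|e|>y)\,dy$, condition (R$_\beta$) holds. All these laws have infinite variance and are attracted to the normal law, but only $\beta=0$ gives robustness. Student's $t$ law with two degrees of freedom has $\beta=1$.

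For a law attracted to a stable law of index $\alpha<2$, the function $\sigma^2$ varies regularly with positive index, so (R$_\infty$) holds. Theorems 2 and 3 give the following limits.

| $\beta$ | 0 | 1/2 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| $c_\beta$ | 1 | $\pi/4$ | 1/2 | 1/6 | 0 |
| Misclassification probability, $\Delta=2$ | 0.159 | 0.130 | 0.079 | 0.007 | 0 |
| Size of the nominal 5% test, $p=1$ | 0.050 | 0.027 | 0.006 | $2\times10^{-6}$ | 0 |

### 6.2 Example 2: AR(1) model with irregular tails

Let $\Pi_1$ be white noise and $\Pi_2$ the AR(1) model with coefficient $h/\sqrt n$, $h>0$. Take $f(\omega;\theta)=|1-\theta e^{i\omega}|^{-2}$, so that $\Delta=h$.

For the law in Theorem 4, Lemmas 2 and 3 below show that $\Pr(2|1)$ has the limit point
$$\Pr(Y_1>h/2)=1-e^{-\lambda}\quad\text{whenever }\lambda+h\sqrt\lambda/2<1.$$
For $h=6$ and $\lambda=0.09$ this is 0.086, against the Gaussian value 0.0013 and the bound 0.1 of Theorem 3(ii). Taking $\lambda\sim4/h^2$ shows that the bound is sharp to first order as $\Delta\to\infty$.

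## 7 Proofs

Except in the proof of Theorem 5, $e$ is scalar. Set
$$V=\sum_{t=1}^ne(t)^2,\quad Q=\sum_{t=1}^n(e(t)-\bar e)^2,\quad a_t=\frac{e(t)-\bar e}{\sqrt Q},\quad q_n=\sum_ta_t^4,$$
$$d_j=\sum_ta_te^{it\lambda_j},\qquad T_n(\phi)=n^{-1/2}\sum_{j=1}^{n-1}\phi(\lambda_j)|d_j|^2.$$
Given the order statistics, $a=(a_t)$ is a uniformly permuted unit vector with sum zero. Conditioning on the order statistics goes back, for serial correlation, to Wald and Wolfowitz [19].

If $Ee^2=\infty$, then $V/n\to\infty$ a.s. For every $K$ we have
$$\sum_t|e(t)|\le nK+(V\,\#\{t:|e(t)|>K\})^{1/2}.$$
Hence $\sum|e(t)|=o(\sqrt{nV})$ a.s., and therefore
$$\eta_n:=n^{-1/2}\sum_t|a_t|\to0,\qquad\sum_t\big(a_t-e(t)/\sqrt V\big)^2\to0\quad\text{a.s.}\tag{6}$$
Whether or not the variance is finite, $(1+\bar e^2)/Q=O_p(1/n)$.

The first lemma collects permutation moments. Bounds like (i) are classical; compare Dufour and Roy [10].

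**Lemma 1.** *(i) Let $z$ be a uniform random permutation of a vector in $\mathbb R^m$ with sum zero, $m\ge4$. For a fixed vector $y$ and a symmetric matrix $B$ with zero diagonal,*
$$E|y'z|^2\le\frac{|y|^2|z|^2}{m-1},\qquad E(z'Bz)^2\le\frac{C|z|^4\|B\|_E^2}{m^2}.$$

*(ii) $E|d_j|^8\le C$. For uniformly bounded deterministic $v_j$,*
$$n^{-1}\sum_jv_j\{|d_j|^4-(2-q_n)\}=o_p(1).$$

*Proof.* The covariance matrix of $z$ is $|z|^2/(m-1)$ times a projection, which gives the first bound.

Now let $|z|=1$. For a partition $\mathcal P$ of a fixed finite set, let $A_{\mathcal P}=\sum\prod_{J\in\mathcal P}z_{t_J}^{\#J}$, summed over distinct indices $t_J$. This is a polynomial in the power sums of $z$. The first power sum is zero and the others are at most one in modulus, so $|A_{\mathcal P}|\le C$.

A fourth moment involving $r$ distinct coordinates is thus $O(m^{-r})$. In the expansion of $E(z'Bz)^2$ there is one such moment for each $r=2,3,4$. Its total coefficient is $O(m^{r-2}\|B\|_E^2)$, because $|B\mathbf 1|^2\le m\|B\|_E^2$ and $(\mathbf1'B\mathbf1)^2\le m^2\|B\|_E^2$. This proves (i).

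For (ii), condition on the order statistics and group equal time indices:
$$E[d_{j_1}\cdots d_{j_r}]=\sum_{\mathcal P}A_{\mathcal P}\prod_{J\in\mathcal P}1\Big\{\sum_{l\in J}j_l\equiv0\bmod n\Big\}+O(n^{-1}).$$
This bounds $E|d_j|^8$.

All but $O(n)$ pairs $(j,k)$ satisfy no nontrivial relation $\alpha j+\alpha'k\equiv0$ with integers $|\alpha|,|\alpha'|\le2$. For these pairs, the main terms for $|d_j|^4$ and $|d_j|^4|d_k|^4$ are those obtained on replacing all $e^{it\lambda_j}$ and $e^{it\lambda_k}$ by independent uniform phases. They equal $2-q_n$ and $(2-q_n)^2$. Hence the average in (ii) has second moment $O(1/n)$. ∎

We record a consequence. For even $\phi$, $T_n(\phi)/\sqrt n$ is a circulant quadratic form in $a$ with eigenvalues $\phi(\lambda_j)$. Removing its diagonal and using Lemma 1(i) gives
$$E\Big|T_n(\phi)-n^{-1/2}\sum_{j=1}^n\phi(\lambda_j)\Big|^2\le C\sup|\phi|^2.\tag{7}$$
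So $T_n(\phi)=O_p(1)$ if $\phi$ is Lipschitz with integral zero. Suppose further that $\phi_n\to\phi$ uniformly, that the $\phi_n$ are even and uniformly Lipschitz, and that $\sqrt n(2\pi)^{-1}\int\phi_n\to\mu$. Applying (7) to $\phi_n-\phi$ gives
$$T_n(\phi_n)=T_n(\phi)+\mu+o_p(1).\tag{8}$$

**Lemma 2.** *Put $\bar g=(2\pi)^{-1}\int g$.*

*(i) Under Assumption 1, with $\phi^{(k)}(\omega)=\{\cos k\omega-\rho(k)\}g(\omega)/\bar g$,*
$$\sqrt n\{\hat\rho(k)-\rho(k)\}=T_n(\phi^{(k)})+o_p(1).$$

*(ii) Under Assumptions 1 and 2, with $T_n=T_n(D(\cdot;\theta_1)g)$,*
$$-2(1-q_n/2)\log R(\theta_1)=T_n'W^{-1}T_n+o_p(1).$$

*(iii) Under Assumptions 1–3, with $Z_n=h'FW^{-1}T_n$,*
$$(1-q_n/2)\,n\,ELR(\theta_1:\theta_2)=2Z_n\pm\Delta^2+o_p(1),$$
*where the sign is $+$ under $\Pi_1$ and $-$ under $\Pi_2$.*

*Proof.* Write $G_n$ for the transfer function in force and $g_n=|G_n|^2$. The $g_n$ are uniformly Lipschitz and converge uniformly to $g$.

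Let $X^\circ$ be obtained by applying the filter to the periodic extension of $e(1),\dots,e(n)$, and put $\delta=X-X^\circ$. For $K\ge0$,
$$\sum_{K<t\le n}|\delta(t)|\le\sum_{k\ge0}\Gamma_{K+1+k}|e(-k)|+\sum_{k=0}^{n-1}\Gamma_{K+1+k}|e(n-k)|.\tag{9}$$
By Assumption 1 the right side is $O_p(1)$. It tends to zero in probability as $K\to\infty$, uniformly in $n$. For $1\le j<n$,
$$J_j:=\frac{2\pi n}QI_n(\lambda_j)=\Big|G_n(\lambda_j)d_j+Q^{-1/2}\sum_t\delta(t)e^{it\lambda_j}\Big|^2,\tag{10}$$
and the second term inside the modulus is uniformly $O_p(n^{-1/2})$. For uniformly bounded deterministic real $v_j$, therefore,
$$n^{-1/2}\sum_jv_j\{J_j-g_n(\lambda_j)|d_j|^2\}=2\sqrt{n/Q}\ \mathrm{Re}\sum_t\delta(t)y_t+o_p(1),$$
where $y_t=n^{-1}\sum_jv_jG_n(\lambda_j)d_je^{-it\lambda_j}$.

Each $y_t$ is a linear form in $a$ whose coefficient vector has bounded norm. Thus $|y_t|\le C$, and $E|y_t|^2\le C/n$ by Lemma 1. Splitting the sum at $t=K$ and using (9), we obtain
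$$n^{-1/2}\sum_jv_j\{J_j-g_n(\lambda_j)|d_j|^2\}=o_p(1).\tag{11}$$

The circular version of $\hat\rho(k)$ is $\sum J_j\cos k\lambda_j/\sum J_j$, and $n^{-1}\sum J_j\to\bar g$ in probability by (7) and (11). Since $\bar X=G(0)\bar e+O_p(1/n)$, the circular version differs from $\hat\rho(k)$ by $O_p((1+\bar e^2)/Q)=O_p(1/n)$. Now (11) gives (i).

For $\theta=\theta_1$ or $\theta_2$, put $m_j=D(\lambda_j;\theta)J_j$. The common rescaling of the periodogram does not change $R(\theta)$. By (8), (10), (11) and Lemma 1(ii),
$$n^{-1/2}\sum m_j=T_n+\mu+o_p(1),\qquad n^{-1}\sum m_jm_j'=(1-q_n/2)W+o_p(1),$$
and $\max|m_j|=O_p(n^{1/4})$. Here $\mu=0$ at the true pivotal value, $\mu=Fh$ at $\theta_2$ under $\Pi_1$, and $\mu=-Fh$ at $\theta_1$ under $\Pi_2$. Note that $0\le q_n\le1$.

If a unit vector $v$ had $v'm_j\ge0$ for all $j$, then $\sum(v'm_j)^2\le\max|m_j|\,|\sum m_j|=o_p(n)$. So zero is interior to the convex hull of the $m_j$ with probability tending to one. The three estimates above now give Owen's expansion [18, Section 11.2],
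$$-2\log R(\theta)=\Big(\sum m_j\Big)'\Big(\sum m_jm_j'\Big)^{-1}\Big(\sum m_j\Big)+o_p(1),$$
from which (ii) and (iii) follow. ∎

If $Ee^2<\infty$, let $\nu_n=\delta_0$. If $Ee^2=\infty$, let
$$\nu_n=\sum_{t,t'}\frac{e(t)^2e(t')^2}{V^2}\,\delta_{\sqrt n\,e(t)e(t')/V}.$$
We regard $\nu_n$ as a random element of the compact space of measures on $\mathbb R$ of mass at most one, with the vague topology.

**Lemma 3.** *Suppose that $\nu_n\Rightarrow\nu$ along a subsequence. Let $\phi$ be an even, periodic, Lipschitz, vector-valued function with integral zero. Along that subsequence,*
$$T_n(\phi)\Rightarrow\sum_{l\ge1}\phi_lY_l,\qquad\phi_l=\frac1\pi\int\phi(\omega)\cos l\omega\,d\omega,$$
*with $Y_l$ as in (5).*

*Proof.* By (7), uniform approximation and the Cramér–Wold device, it suffices to treat $\phi=\sum_{k=1}^Hu_k\cos k\omega$ with real $u_k$. Then
$$T_n(\phi)=\tfrac12\sqrt n\,a'Ba,$$
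where the circulant matrix $B$ has entries $u_k$ at cyclic distance $k\in\{1,\dots,H\}$ and zeros elsewhere. For finite variance the assertion follows from the central limit theorem for $H$-dependent sequences.

Let $Ee^2=\infty$, and condition on the order statistics. List the values of $a$ as $\alpha_1,\dots,\alpha_n$ in decreasing order of modulus, and let $\tau_l$ be the random position of $\alpha_l$. Put $N=\lceil n\eta_n\rceil$. By (6),
$$N/n\to0,\qquad\sum_{l>N}\alpha_l^2\le\frac1N\Big(\sum_l|\alpha_l|\Big)^2\le\eta_n\to0.\tag{12}$$

*Step 1: a martingale approximation.* Let $E_l$ denote expectation given $\tau_1,\dots,\tau_l$, and put $a^{(l)}=E_la$. At the unoccupied positions this vector equals
$$\mu_l=-(\alpha_1+\dots+\alpha_l)/(n-l),$$
and $|\mu_l|\le C\sqrt N/n$ for $l\le N$.

Given $\tau_1,\dots,\tau_N$, the vector $a-a^{(N)}$ is uniformly permuted on the unoccupied positions. It has sum zero and squared norm at most $\eta_n$. By Lemma 1(i), replacing $a$ by $a^{(N)}$ changes $T_n(\phi)$ by $o_p(1)$.

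Let $p_l$ be the uniform probability vector on the positions unoccupied before step $l$, and $1_t$ the $t$-th coordinate vector. Then
$$a^{(l)}-a^{(l-1)}=(\alpha_l-\mu_l)(1_{\tau_l}-p_l).$$
Since $B$ has zero diagonal, its quadratic form at this increment is $O((\alpha_l-\mu_l)^2/n)$. Consequently,
$$T_n(\phi)=\sum_{l\le N}\xi_l+o_p(1),\qquad\xi_l=\sqrt n\,(a^{(l)}-a^{(l-1)})'Ba^{(l-1)},$$
and the $\xi_l$ are martingale differences.

Put $f_l=B\sum_{j<l}\alpha_j1_{\tau_j}$ and $\xi_l^\circ=\sqrt n\,\alpha_lf_l(\tau_l)$. As $B$ maps constant vectors to constant vectors,
$$\xi_l=\sqrt n(\alpha_l-\mu_l)\tilde f_l(\tau_l),$$
where $\tilde f_l$ is $B\sum_{j<l}(\alpha_j-\mu_{l-1})1_{\tau_j}$ minus its $p_l$-average. That average is $O(\sqrt N/n)$. Hence $|f_l|\le C$ and $|\tilde f_l-f_l|\le C\sqrt{N/n}$. Also $\sum_t|f_l(t)|\le C\sqrt N$. We obtain the deterministic bounds
$$E_{l-1}(\xi_l^\circ)^2\le C\alpha_l^2,\qquad E_{l-1}|\xi_l^\circ|\le C\sqrt{N/n},\qquad\sum_{l\le N}E_{l-1}(\xi_l-\xi_l^\circ)^2\le CN/n.\tag{13}$$

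*Step 2: conditional characteristic functions.* Let $\psi(x)=e^{ix}-1-ix$, so that
$$|\psi(x)|\le\min(x^2,2|x|),\qquad|\psi(x)-\psi(y)|\le|x-y|(|x|+|y|).\tag{14}$$
Write $E_{l-1}e^{i\xi_l}=1+z_l$, where $z_l=E_{l-1}\psi(\xi_l)$. By (13) and (14), $\sum|z_l|\le C$, $\max|z_l|\to0$, and
$$\sum_{l\le N}z_l=\sum_{l\le N}\sum_tp_l(t)\,\psi(\sqrt n\,\alpha_lf_l(t))+o(1).$$

Call $j\le N$ crowded if another of $\tau_1,\dots,\tau_N$ lies within cyclic distance $2H$ of $\tau_j$. Let $\chi$ be the sum of $\alpha_j^2$ over crowded $j$. Then $E\chi\le4HN/(n-1)\to0$.

If $j<l$ is not crowded, the positions $\tau_j\pm k$, $1\le k\le H$, are unoccupied, and $f_l$ equals $\alpha_ju_k$ there. The sum of $f_l^2$ over all remaining positions is at most $C\chi$. Therefore
$$\sum_{l\le N}z_l=\frac1n\sum_{k=1}^H\ \sum_{j,l\le N,\ j\ne l}\psi(u_k\sqrt n\,\alpha_j\alpha_l)+O(\chi)+o(1).$$

Adding the terms $j=l$ changes this by $O(n^{-1/2})$. By (14) and the Cauchy–Schwarz inequality, the map $x\mapsto n^{-1}\sum_{j,l}\psi(u\sqrt n\,x_jx_l)$ is Lipschitz on the unit ball of $\mathbb R^n$, uniformly in $n$. Thus (6) and (12) give
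$$\sum_{l\le N}z_l=\Psi(\nu_n)+o_p(1),\qquad\Psi(\nu):=\sum_{k=1}^H\int\frac{\psi(u_kx)}{x^2}\,\nu(dx).$$

We finish with the principle of conditioning (see Jakubowski [13]). The product $\prod(1+z_l)$ is bounded away from zero and equals $e^{\Psi(\nu_n)}+o_p(1)$. Successive conditioning gives $E[e^{i\sum\xi_l}/\prod(1+z_l)]=1$. Hence the conditional expectation of $e^{iT_n(\phi)}$ given the order statistics is $e^{\Psi(\nu_n)}+o(1)$.

The function $\psi(ux)/x^2$ is continuous and vanishes at infinity, so $\Psi$ is bounded and vaguely continuous. Taking expectations completes the proof. ∎

*Proof of Theorem 1.* Choose a further subsequence along which $\nu_n$ converges in law, and apply Lemmas 2(i) and 3. The cosine coefficients of $\phi^{(k)}$ are those in (4). ∎

We now relate $\nu_n$ to $L$. Put $S(x)=\sum_t\min(e(t)^2,x^2)$. Then
$$ES(x)=nL(x),\qquad\operatorname{Var}S(x)\le nx^2L(x),\qquad\Pr(|e|>x)\le L(x)/x^2.\tag{15}$$
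In particular, $S(b(y))/(n\sigma^2(y))$ has mean one and variance at most $y/n$.

**Lemma 4.** *Let $Ee^2=\infty$.*

*(i) $\nu_n\to0$ in probability if and only if* (R$_\infty$) *holds.*

*(ii) If no subsequence of $\nu_n$ tends to zero in probability, then*
$$L(x^2)\le CL(x)\quad\text{for all large }x.\tag{16}$$

*Proof.* Let $w_n=\sum_t\min(e(t)^2/V,n^{-1/2})$. For $K\ge1$, let $r_K$ be the sum of those $e(t)^2/V$ that do not exceed $K/\sqrt n$. Then
$$r_K^2\le\nu_n([-K,K])\le2r_K,\qquad r_K/K\le w_n\le r_K+1/K.$$
Along any subsequence, therefore, $\nu_n\to0$ in probability if and only if $w_n\to0$ in probability.

Suppose that $\Pr(w_n>\varepsilon)>\varepsilon$ for a large $n$. Put
$$y_0=\varepsilon n/8,\qquad y_1=2\sqrt n/\varepsilon^2,\qquad x^2=\sqrt n\,\sigma^2(y_0)/2.$$
By Chebyshev's inequality, $V\ge S(b(y_0))\ge\sqrt n\,x^2$ outside an event of probability at most $\varepsilon/2$. Hence $S(x)/(\sqrt n\,x^2)\ge w_n>\varepsilon$ with probability at least $\varepsilon/2$. Taking expectations gives $L(x)/x^2\ge1/y_1$, that is, $x\le b(y_1)$. Thus
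$$\sigma^2(\varepsilon^5y_1^2/32)=\sigma^2(y_0)\le4\varepsilon^{-2}\sigma^2(y_1).\tag{17}$$
If $w_n$ does not tend to zero in probability, (17) holds for a fixed $\varepsilon$ and infinitely many $n$. So (R$_\infty$) fails.

In case (ii), (17) holds for a fixed $\varepsilon$ and all large $n$. By monotonicity, $\sigma^2(y^{3/2})\le C\sigma^2(y)$ for large $y$. Then $\sigma^2(y)$ is bounded by a power of $\log y$, so $y^{1/3}\le b(y)\le y$ eventually. Hence
$$L(x^2)\le\sigma^2(x^6)\le C^5\sigma^2(x)\le C^5L(x).$$

Finally, suppose that (R$_\infty$) fails, so that $\sigma^2(\varepsilon y^2)\le C\sigma^2(y)$ along a sequence $y\to\infty$. Take $n=\lfloor\varepsilon y^2/4\rfloor$. By (15) and Markov's inequality, with probability at least $1/2$,
$$V=S(b(\varepsilon y^2))\le4Cn\sigma^2(y).$$
Also $S(b(y))\ge n\sigma^2(y)/2$ with probability tending to one. When both events occur,
$$w_n\ge\frac{\min(1,4C\sqrt n/y)\,S(b(y))}{4Cn\sigma^2(y)},$$
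which is bounded away from zero. ∎

A nonnegative, nondecreasing, right-continuous function $u$ on $[0,\infty)$ defines a measure $du$, with mass $u(0)$ at zero. Write
$$(u*u)(x)=\int_{[0,x]}u(x-y)\,du(y).$$

**Lemma 5.** *Assume $Ee^2=\infty$ and (16). Suppose that, along a subsequence, $L(n^{\lambda/2})/L(n^{1/2})\to u(\lambda)$ at each continuity point $\lambda>0$ of $u$. If $u$ and $u*u$ are continuous at 1, then along this subsequence*
$$\nu_n\to(u*u)(1)\,\delta_0\quad\text{and}\quad q_n\to0\quad\text{in probability.}$$

*Proof.* By (16), $L(x)$ is bounded by a power of $\log x$. By (15), $S(n^{\lambda/2})/(nL(n^{\lambda/2}))\to1$ in probability for $\lambda<1$. For $\lambda>1$, $V=S(n^{\lambda/2})$ with probability tending to one.

For continuity points $\lambda_1<1<\lambda_2$, the nonnegative variable
$$\{S(n^{\lambda_2/2})-S(n^{\lambda_1/2})\}/(nL(\sqrt n))$$
has expectation tending to $u(\lambda_2)-u(\lambda_1)$. Continuity at 1 therefore gives $V/(nL(\sqrt n))\to1$ in probability.

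Given the sample, choose $e^*$ equal to $e(t)$ with probability $e(t)^2/V$, and write $\Pr^*$ for this conditional probability. For $x_1<x$,
$$S(x_1)/V-x_1^2/x^2\le{\Pr}^*(|e^*|\le x)\le S(x)/V.$$
Also $\Pr^*(|e^*|\le1)\le n/V\to0$. It follows that the conditional law of $B^*=2\log|e^*|/\log n$ converges weakly, in probability, to the probability measure $du$ on $[0,1]$.

The measure $\nu_n$ is the law of $\sqrt n\,e_1^*e_2^*/V$ for two independent such choices, and
$$\frac{\log|\sqrt n\,e_1^*e_2^*/V|}{\log n}=\frac{B_1^*+B_2^*-1}2+o_p(1).$$
The limit law of $B_1^*+B_2^*$ has no atom at 1. Thus mass $(u*u)(1)$ moves to zero, and the rest escapes to infinity.

Lastly, $\max_te(t)^2/V\le n^\lambda/V+\Pr^*(B^*>\lambda)$. Letting $n\to\infty$ and then $\lambda\uparrow1$, and using (6), we get $q_n\to0$. ∎

The converse in Theorem 2 depends on the next lemma. Passing to rescaled limits and then solving an exact equation is a familiar method for Mercerian theorems; see Bingham, Goldie and Teugels [5, Chapter 5]. Our equation is quadratic, and we solve it by a maximum principle.

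**Lemma 6.** *Let $u$ be nondecreasing and right-continuous on $[0,\infty)$, with $0<u(2x)\le Cu(x)$ for $x>0$. If*
$$(u*u)(x)=c\,u(x)^2\qquad(x>0),\tag{18}$$
*then $c=c_\beta$ for a unique $\beta\in[0,\infty)$, and $u(x)=u(1)x^\beta$ for $x>0$.*

*Proof.* We have
$$u(x/2)^2\le(u*u)(x)\le u(x)^2-\{u(x)-u(x/2)\}^2.$$
So $0<c\le1$, and $u$ is constant if $c=1$. Suppose that $c<1$, and define $\beta$ by $c=c_\beta$. Letting $x\downarrow0$ in (18) gives $u(0)=0$.

*Continuity.* Let $j(x)=1-u(x-)/u(x)$ and $J=\sup_{x>0}j(x)$. Then $J\le1-1/C<1$. The jump of $u*u$ at $x$ is $\sum_ydu(\{y\})\,du(\{x-y\})$, which is at most $J(u*u)(x)$. Comparing jumps in (18) gives $j(x)(2-j(x))\le J$. Thus $J(2-J)\le J$, and $J=0$.

*Full support.* By (18), the support of $du$ equals that of $du*du$, so it is closed under addition. It contains arbitrarily small positive numbers. Being closed, it is all of $[0,\infty)$.

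*Compactness.* Let $\mathcal U$ be the set of functions satisfying the hypotheses with these $c$ and $C$, normalized by $u(1)=1$. It is invariant under $u\mapsto u(x\,\cdot)/u(x)$. By Helly's theorem, any sequence in $\mathcal U$ has a subsequence converging at the continuity points of a limit function.

Convolution on $[0,\infty)$ preserves this convergence. The limit therefore satisfies (18) off a countable set, and hence everywhere by right continuity. It also satisfies the other hypotheses, so it is continuous. Thus $\mathcal U$ is sequentially compact under pointwise convergence.

*Maximum principle.* Fix $0<\vartheta<1$. Choose $u\in\mathcal U$ maximizing $u(\vartheta)$, and write $u(\vartheta)=\vartheta^r$, where $r>0$. The functions $u_1(x)=u(\vartheta x)$ and $u_2(x)=\vartheta^ru(x)$ both solve (18). By the invariance of $\mathcal U$ we have $u_1\le u_2$, with equality at 1. Now
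$$(u_2*u_2-u_1*u_1)(x)=\int_{[0,x]}(u_2-u_1)(x-y)\,d(u_1+u_2)(y).\tag{19}$$
At $x=1$ the left side vanishes. Continuity and full support then force $u_1=u_2$ on $[0,1]$.

Hence $u(x)/x^r$ is periodic in $\log x$ on $(0,1]$, and attains its maximum and minimum there. Identity (19) holds for any two such distribution functions, so $u*u$ is monotone in $u$. At a maximum point, comparison with the corresponding multiple of $x^r$ gives $c\le c_r$. At a minimum point it gives $c\ge c_r$. Thus $r=\beta$.

The same argument applies to a minimizer of $u(\vartheta)$. So $u(\vartheta)=\vartheta^\beta$ for all $u\in\mathcal U$ and all $\vartheta<1$. Rescaling gives the assertion for all $x>0$. ∎

*Proof of Theorems 2 and 3.* Suppose that $\nu_n\Rightarrow\nu$ along a subsequence. By Lemma 3 and Parseval's identity, $Z_n\Rightarrow Z$, where, given $\nu$, the variable $Z$ is infinitely divisible with mean zero and variance $\Delta^2\nu(\mathbb R)$. By Lemma 2(iii), along this subsequence,
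$$\Pr(Z<-\Delta^2/2)\le\liminf\Pr(2|1)\le\limsup\Pr(2|1)\le\Pr(Z\le-\Delta^2/2).$$
The same holds for $\Pr(1|2)$ with $-Z$ in place of $Z$. Cantelli's inequality proves Theorem 3(ii).

Consider the three sequences consisting of the law of $\sqrt n\{\hat\rho(k)-\rho(k)\}$, the law of $-2\log R(\theta_1)$, and the number $\Pr(2|1)+\Pr(1|2)$. Lemmas 2 and 3 give two facts.

(a) Each of their subsequential limits is trivial (a point mass at zero, or the number zero) if and only if $\nu=0$ a.s. Indeed, $\phi^{(k)}\not\equiv0$, $W$ is positive definite, and a nondegenerate infinitely divisible law has unbounded support.

(b) If $\nu=c\delta_0$ with $c>0$ and $q_n\to0$, the three limits are
$$N\Big(0,\frac c\pi\int(\phi^{(k)})^2\Big),\qquad c\chi_p^2,\qquad2\Phi\Big(-\frac\Delta{2\sqrt c}\Big).$$
Each of them determines $c$.

If $Ee^2<\infty$, then (R$_0$) holds, $q_n\to0$, and (b) applies with $c=1$. Assume from now on that $Ee^2=\infty$.

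Under (R$_\beta$) with $\beta<\infty$, Lemma 5 applies with $u(\lambda)=\lambda^\beta$ and gives $\nu=c_\beta\delta_0$ and $q_n\to0$. Under (R$_\infty$), Lemma 4 gives $\nu=0$. This proves all the stated limits.

Conversely, suppose that one of the three sequences converges. If its limit is trivial, then $\nu_n\to0$ in probability by (a), and (R$_\infty$) holds by Lemma 4(i).

Otherwise, (a) and Lemma 4(ii) give (16). Take any sequence $x_m\to\infty$. By (16) and Helly's theorem, along a subsequence,
$$L(x_m^\lambda)/L(x_m)\to u(\lambda)$$
at the continuity points of a nondecreasing right-continuous $u$ with $0<u(2\lambda)\le Cu(\lambda)$ for $\lambda>0$.

Let $x>0$ be a continuity point of both $u$ and $u*u$. Apply Lemma 5 along $n_m=\lfloor x_m^{2x}\rfloor$, with the limit function $u(x\,\cdot)/u(x)$. By (b), the ratio $(u*u)(x)/u(x)^2$ equals a constant $c$ determined by the assumed limit. In particular, $c$ depends neither on $x$ nor on $\{x_m\}$.

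Right continuity gives (18) for all $x>0$. By Lemma 6, $u$ is continuous on $(0,\infty)$, so $u(1)=1$ and $u(\lambda)=\lambda^\beta$ with $c_\beta=c$. Since $\{x_m\}$ was arbitrary, (R$_\beta$) holds. ∎

*Proof of Theorem 4.* We use a lacunary construction, as for Doeblin's universal laws [11, Section XVII.9]. Let $\{\ell_m\}$ be dense in $(0,\infty)$. Put
$$p_m=(\ell_m/n_m)^{1/2},\qquad y_m=(p_m^{-1}\log n_m)^{1/2}.$$
Choose the integers $n_m$ to increase so fast that $y_m$ increases, $\sum p_m<1$, $n_mp_m\to\infty$, and
$$n_m\sum_{l>m}p_l\to0,\qquad\sum_{l<m}\log n_l=o(\log n_m),\qquad p_my_m^{2-1/m}\le2^{-m}.$$
Let $e=y_m$ with probability $p_m$, and $e=0$ otherwise. All moments of order less than two are finite.

In a sample of size $n_m$, with probability tending to one, no value exceeds $y_m$. The value $y_m$ occurs $(1+o_p(1))\sqrt{\ell_mn_m}$ times, and smaller values contribute $o_p(V)$ to $V$. Along $\ell_m\to\lambda$ we therefore have $\nu_{n_m}\to\delta_{1/\sqrt\lambda}$ in probability. For this measure, (5) is the standardized Poisson law. Lemmas 2(i) and 3 finish the proof. ∎

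*Proof of Theorem 5.* Put $e^{[x]}=e\min(1,x/|e|)$, so that $M(x)=E\,e^{[x]}e^{[x]\prime}$. This matrix is positive definite and nondecreasing in $x$. Hence (iii) is equivalent to
$$M(x^\lambda)\le(1+o(1))M(x)\tag{20}$$
for some $\lambda>1$, or equivalently for all $\lambda>1$. In this proof, $L$, $b$, $\sigma^2$ and $S$ refer to $|e|$. It is clear that (i) implies (ii).

*(iii) implies (i).* By (20), $L(x)=\operatorname{tr}M(x)=O(\log x)$. Thus $E|e|<\infty$, and with probability tending to one $e(t)=e^{[n]}(t)$ for all $t\le n$.

Let $x=n^{1/8}$ and $K_n=\operatorname{Cov}(e^{[x]})$. By Fatou's lemma and nondegeneracy, the eigenvalues of $K_n$ are bounded away from zero. The means are bounded, so $M(x)\le CK_n$. Write
$$K_n^{-1/2}(e^{[n]}-Ee^{[n]})=y+z,\qquad y=K_n^{-1/2}(e^{[x]}-Ee^{[x]}).$$
Then $\operatorname{Cov}y=I$ and $|y|\le Cn^{1/8}$. By (20),
$$E|z|^2\le\operatorname{tr}K_n^{-1}\{M(n)-M(x)\}\to0.$$

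The sample covariance of $y+z$ tends to $I$, and its sample mean is $O_p(n^{-1/2})$. Sums of lagged products involving $z$ are $o_p(\sqrt n)$, because their terms are uncorrelated. The sums $n^{-1/2}\sum_ty(t)y(t+k)'$ have the limit in (i), by the central limit theorem for $H$-dependent arrays with uniformly small terms.

It remains to show that $(\hat S/n)^{-1/2}K_n^{1/2}\to I$ in probability. This matrix is within $o_p(1)$ of the orthogonal group. As a product of two positive definite matrices, it has positive eigenvalues. The only orthogonal matrix with nonnegative eigenvalues is $I$, which proves the claim.

*(ii) implies (iii).* Condition on the unordered sample and label its points. Their cyclic order in time is a uniform random $n$-cycle. A given arc occurs with probability $1/(n-1)$. Two distinct arcs occur together with probability $1/\{(n-1)(n-2)\}$, unless they have the same start, have the same end, or are opposite, in which cases the probability is zero. For real $c_{jl}$ with $c_{jj}=0$, it follows that
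$$E\Big(\sum_{\text{arcs }j\to l}c_{jl}\Big)^2\le\frac{\sum c_{jl}^2}{n-1}+\frac{(\sum c_{jl})^2+2\sum c_{jl}^2}{(n-1)(n-2)}.\tag{21}$$

Let $\mathcal B$ consist of the $\lfloor n^{2/5}\rfloor$ labels with largest $|a_j|$, and put $w=\sum_{j\in\mathcal B}|a_j|^2$. Let $\tilde P$ be the sum of $a_ja_l'$ over arcs whose ends are not both in $\mathcal B$.

An arc with both ends in $\mathcal B$ occurs with probability $O(n^{-1/5})$. The arc from time $n$ to time 1 contributes $O_p(1/n)$. Hence $n\|\tilde P\|_E^2\Rightarrow\chi_{s^2}^2$.

Apply (21) to each entry of $\tilde P$. Since $\sum a_j=0$ and $\sum a_ja_j'=I$, we have $|\sum c_{jl}|\le1+n^{2/5}$. Summing over the entries gives
$$nE\|\tilde P\|_E^2\le s^2-Ew^2+o(1).$$
By Fatou's lemma, $w\to0$ in probability. Simultaneously for all sets $\mathcal A$ of at most $n^{2/5}$ times, we have
$$\sum_{t\in\mathcal A}e(t)e(t)'\le2(w+n^{-3/5})\sum_{t=1}^ne(t)e(t)'.\tag{22}$$

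By (15), only $O_p(n^{0.3})$ of the $|e(t)|$ exceed $b(n^{0.7})$. Taking traces in (22) gives
$$S(b(n^{0.9}))\le(1+o_p(1))S(b(n^{0.7})).$$
By (15) again, $\sigma^2(n^{0.9})\le2\sigma^2(n^{0.7})$ for large $n$. Thus $\sigma^2$, and with it $L$, grows at most like a power of the logarithm.

Consequently only $o_p(n^{2/5})$ of the $|e(t)|$ exceed $x_1=n^{1/3}$. With $x_2=n^{2/5}$, (22) now gives
$$\sum_te^{[x_2]}(t)e^{[x_2]}(t)'\le(1+o_p(1))\sum_te^{[x_1]}(t)e^{[x_1]}(t)'.$$
After division by $n$, the entries of both sums have variances at most $x_2^2L(x_2)/n\to0$. Therefore $M(n^{2/5})\le(1+o(1))M(n^{1/3})$. By monotonicity, (20) holds for $1<\lambda<6/5$, which proves (iii). ∎
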